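# The Synaptic Filter can have infinite error in its own generative model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Synaptic Filter of Jegminat and Pfister is a Gaussian Assumed Density Filter that tracks the drifting weights of a spiking neuron. Simulations suggest that it is close to optimal and better than its diagonal variant. Here, we show that neither finding extends to a general guarantee, even when the model is correct and the filter equations are solved exactly. With a bias, at least two Poisson inputs and sufficiently slow drift, the time-averaged squared error tends to infinity almost surely. The same holds for any fixed positive power of the error, with a drift threshold that depends on the power. Whenever the drift time constant is at least 1000 membrane time constants, an explicit protocol on two synapses makes the filter diverge exponentially with positive probability, while the diagonal variant keeps a bounded mean square error. For static weights and at least one Poisson input, the error at any fixed positive time exceeds a tower of $n$ exponentials with probability $e^{-\Theta(n\log n)}$.

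## Significance statement

Bayesian models of plasticity replace the posterior over synaptic weights by a Gaussian. With a correct model, a log-concave likelihood and mean-reverting weights, this approximation looks safe. We show that under slow drift it can be infinitely worse, in long-run error, than not learning at all. The failure comes from rare episodes in which the filter mistakes its own correction for evidence.

## 1 Introduction

Learning can be described as inference about weights that change over time [1, 2]. Jegminat and Pfister [1] developed this view for a Poisson neuron with exponential gain. Their Synaptic Filter belongs to the family of Gaussian point-process filters [3–6]. In their simulations, it has a lower Mean Square Error (MSE) than both a tuned gradient rule and a filter with diagonal covariance. This raises the question of which performance guarantees can be proved.

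Existing guarantees for Gaussian filters do not cover this model. The time-uniform bounds of [7] require linear measurements and a contraction condition. Results for static parameters assume that the estimate stays near the truth, treat particular likelihoods, or use large mini-batches [8, 9].

Several failures are also known. An ensemble Kalman filter can diverge on a specially constructed dynamical system [10]. Explicit discrete-time updates can be unstable for Poisson counts [11]. Closest to this study, Qin and Wang [12] show that Gaussian point-process filters overshoot when events resume after an imposed silence. The predictive loss is exponential in the length of the silence, also in continuous time. This concerns one transient, and leaves open the long-run error on data drawn from the filter's own model.

Here, we show that this error is infinite for two or more synapses and sufficiently slow drift. No discretisation or model mismatch is involved. We first compute the response of the filter to a large overestimate of the membrane potential. This response amplifies the weight error, and Poisson inputs repeat it often enough to overcome mean reversion. The last step follows the principle, due to Kesten [13], that random multiplicative growth produces heavy tails.

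## 2 Results

### 2.1 The Synaptic Filter

We use the model of the performance simulations in [1]. Time is measured in units of the membrane time constant $\tau_{\rm m}$, and the determinism parameter $\beta>0$ is absorbed in the weights. Put
$$\kappa=\tau_{\rm m}/\tau_{\rm ou},\qquad \sigma^2=\beta^2\sigma_{\rm ou}^2,\qquad q=2\kappa\sigma^2 .$$

The input is $x=(1,z_1,\dots,z_{d-1})$, where coordinate $0$ belongs to the bias. The trace $z_i$ jumps by one at each spike of synapse $i$ and otherwise obeys $\dot z_i=-z_i$. *Poisson input* means that the synapses fire independently at rate $\nu>0$. The weights follow the Ornstein–Uhlenbeck process $dw=-\kappa w\,dt+\sqrt q\,dV$, independently of the input. The output spike count $N$ has intensity $g_0e^{w\cdot x}$.

The Synaptic Filter is
$$d\mu=\Sigma x\,(dN-\gamma\,dt)-\kappa\mu\,dt,\qquad \dot\Sigma=-\gamma\,\Sigma xx^\top\Sigma+qI-2\kappa\Sigma, \tag{1}$$
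where
$$\gamma=g_0e^{u+s/2},\qquad u=\mu\cdot x,\qquad s=x^\top\Sigma x .$$
The Diagonal Synaptic Filter omits the off-diagonal updates of $\Sigma$.

We start from $w(0)\sim\mathcal N(0,\sigma^2I)$, $\mu(0)=0$, $\Sigma(0)=\sigma^2I$ and $z(0)=0$. The solution exists for all time and satisfies $0\prec\Sigma\preceq\sigma^2I$ (Section 4.1). The parameters $\sigma,g_0,\nu>0$ are arbitrary throughout, and $e_0,\dots,e_{d-1}$ denote the coordinate vectors.

Performance is measured by
$$\mathcal E_r(t)=\frac1t\int_0^t|\mu(t')-w(t')|^r\,dt' .$$
Up to the change of units, the MSE of [1] is $\mathcal E_2/d$. The constant estimate $0$ has expected MSE $\sigma^2$, and the exact posterior mean does at least as well.

### 2.2 Correcting an overestimate can amplify the weight error

Suppose that the predicted potential $u$ is large and positive. The expected spikes do not arrive, so the filter lowers $u$ almost instantly. We call this event a *kick*. For $\kappa>0$, it is described by
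$$K=\frac{\Sigma x}{s},\qquad R=\Sigma-sKK^\top,\qquad v=\frac{x+Re_0/q}{|x|^2}. \tag{2}$$
Here $R$ is the covariance that would remain if the membrane potential were known. The vector $v$ is the gain of a Kalman filter that observes the potential continuously and without noise, as in [14]. Note that $K\cdot x=v\cdot x=1$ and $Rx=0$.

**Lemma 1 (kick).** *Fix $\kappa>0$. Consider solutions of (1) indexed by $m\to\infty$, with no input spikes and $o(m)$ output spikes in $(0,\delta_m)$, where $\delta_m\to\delta>0$. Suppose that*
$$x(0)\to x,\qquad \Sigma(0)\to\Sigma,\qquad \mu(0)/m\to\xi,$$
*with $x^\top\Sigma x>0$ and $\Delta:=\xi\cdot x>0$. Put*
$$\xi^+=\xi-\Delta\left(\tfrac13K+\tfrac23v\right).$$
*If $\xi^+_0<0$, then*
$$\mu(\delta_m)/m\to e^{-\kappa\delta}\xi^+,\qquad \Sigma(\delta_m)\to\sigma^2I+e^{-2\kappa\delta}(R-\sigma^2I).$$

Since $\xi^+\cdot x=0$, the kick removes the overestimate. However, substituting (2) gives
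$$\xi^+=\xi-\Delta J-\frac{\Lambda\Delta}{|x|^2}\,\frac{Re_0}{\sigma^2},\qquad J=\frac K3+\frac{2x}{3|x|^2},\qquad \Lambda=\frac1{3\kappa}. \tag{3}$$
The last term is orthogonal to the input and carries the large factor $\tau_{\rm ou}/\tau_{\rm m}$.

This term has a simple interpretation. While $\gamma$ is large, the filter believes that it measures the potential precisely, so it reads the fall of its own estimate as a fall of the true potential. Between input spikes, the potential relaxes towards the bias. The filter therefore infers a very negative bias, balanced by large synaptic weights. A later input spike can then produce a larger overestimate than the first.

### 2.3 The long-run error is infinite under Poisson input and slow drift

Each kick uses up covariance, which needs a time of order $\tau_{\rm ou}$ to recover. It also moves the set of inputs that trigger the next kick. With two synapses, a cycle of three kicks restores this set and leaves only the amplification.

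**Theorem 1.** *Let $d\ge3$ and $r>0$, and let the input be Poisson. There is $\kappa_0=\kappa_0(d,r,\nu)>0$ such that, for every $0<\kappa<\kappa_0$,*
$$\mathcal E_r(t)\to\infty\quad\text{almost surely}.$$
*Moreover, $\mathbb E\,\mathcal E_r(t)\ge e^{ct}$ for some $c>0$ and all large $t$.*

The case $r=2$ rules out a time-uniform MSE bound for slow drift, however small $\beta$ is. Replacing the square by a smaller fixed power does not help.

### 2.4 Weight correlations can destabilise the filter at the published time constants

The threshold in Theorem 1 is not explicit. An explicit range is available for the following protocol. Let $T=\kappa^{-1}\log10$, and let synapse 1 fire at time $0$. For $k\ge1$, put $(i,j)=(1,2)$ if $k$ is odd and $(i,j)=(2,1)$ if $k$ is even. Synapse $j$ fires at $kT-\log2$, and synapse $i$ fires at $kT$ and $kT+\delta$. All other synapses are silent.

**Theorem 2.** *Let $d\ge3$ and $0<\kappa\le10^{-3}$. Apply this protocol with sufficiently small $\delta>0$.*

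1. *With positive probability, the Synaptic Filter satisfies $|\mu(kT-1)|\ge20^k$ for all $k\ge2$.*
2. *The Diagonal Synaptic Filter satisfies $\sup_t\mathbb E|\mu(t)-w(t)|^2<\infty$.*

The MSE simulations of [1] use $\kappa=1/4000$, which lies in this range. The input is bounded and the true firing rate has finite moments of all orders. Thus, the off-diagonal updates alone turn a stable rule into an unstable one.

### 2.5 Without drift, the error has tower-sized tails

For static weights, a kick exponentiates the overestimate, and one synapse suffices. Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(n+1)=e^{\operatorname{tow}(n)}$.

**Theorem 3.** *Let $d\ge2$ and $t>0$, and let the input be Poisson. If $\kappa=0$, then for all large $n$,*
$$n^{-3n}\le\mathbb P\big(|\mu(t)-w|\ge\operatorname{tow}(n)\big)\le n^{-n/9}.$$
*Moreover, for every $r>0$, $\mathbb E|\mu(t)-w(t)|^r\to\infty$ as $\kappa\downarrow0$.*

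## 3 Discussion

The exact posterior in this model is log-concave, the weights revert to their mean, and the filter's covariance is bounded. These properties do not make the Gaussian approximation stable. The proofs use the term $s/2$ in $\gamma$ only through $0\le s\le\sigma^2|x|^2$. They therefore also apply to the classical continuous-time filter without that term [3, 4].

The results do not contradict the simulations in [1], whose MSE runs last ten drift time constants. The episodes that we construct are rare, and we give no useful bound on the time until the first one. Theorem 1 concerns time averages and does not assert that $|\mu(t)|\to\infty$. We have not shown that its threshold includes the published parameters. We also have not treated the plasticity simulations in [1], which give the bias a faster time constant.

For $d=1$, the two filters coincide, and Section 4.4.2 shows that their expected MSE is bounded for every $\kappa>0$. For $d=2$, Theorem 3 excludes a bound that is uniform in $\kappa$. Whether the long-run MSE is finite for $d=2$ at each fixed $\kappa>0$ remains open.

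## 4 Materials and Methods

Constants $c,C>0$ may change from line to line.

### 4.1 Dynamics of the gain

Equation (1) preserves $0\preceq\Sigma\preceq\sigma^2I$ and positive definiteness. If $\kappa>0$, a singular initial covariance becomes positive definite immediately.

Introduce two clocks, started at zero, by $\dot\ell=\gamma s$ and $\dot\rho=q|x|^2/s$. Between input spikes, $\dot x=e_0-x$. Hence
$$d\mu=-K\,d\ell-\kappa\mu\,dt+\Sigma x\,dN, \tag{4}$$
$$du=-d\ell+\big(\mu_0-(1+\kappa)u\big)dt+s\,dN. \tag{5}$$
For $\kappa>0$, differentiating $\Sigma x$, $s$ and $R=(I-Kx^\top)\Sigma(I-xK^\top)$ gives
$$\dot K=\dot\rho\,(v-K)+(1-K_0)K, \tag{6}$$
$$\tfrac{d}{dt}\log s=\dot\rho-\dot\ell+2(K_0-1-\kappa), \tag{7}$$
$$\dot R=q(I-Kx^\top)(I-xK^\top)-2\kappa R-Ke_0^\top R-Re_0K^\top. \tag{8}$$
The rate $\gamma$ cancels in (6) and (8).

Since $s|K|^2\le\sigma^2$, equation (6) has the form $s\dot K=-q|x|^2K+O(1)$. Therefore
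$$|K(t)|\le\max\{|K(0)|,C\} \tag{9}$$
until the next input spike, where $C$ depends only on $q$, $\sigma$ and $|x(0)|$.

**Solutions do not explode.** It suffices to bound $u$ from above on a bounded interval without spikes. On such an interval, $K_0\ge-B$ for some $B>0$. This follows from (9) if $\kappa>0$ and from (14) below if $\kappa=0$. Restart time and the clocks shortly before a supposed explosion. By (4), $\mu_0\le C+B\ell$. By (5),
$$e^{(1+\kappa)t}u(t)\le u(0)-\ell(t)+te^{(1+\kappa)t}\big(C+B\ell(t)\big).$$
The right side is bounded above as long as $Bte^{(1+\kappa)t}\le1$, which excludes the explosion.

Consequently, the state depends continuously on the initial state and on the times of any finite ordered sequence of spikes.

### 4.2 Proof of Lemma 1

By (9), $K(t)$ is bounded uniformly in $m$. By (8), $R(t)$ and $v(t)$ are uniformly Lipschitz. Equations (6) and (7) then give
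$$K(t)=e^{-\rho}K+(1-e^{-\rho})v+O(t)+o(1),\qquad \log s=\rho-\ell+O(1), \tag{10}$$
where $K$ and $v$ on the right are the limiting initial values.

**The correction is fast.** Fix $0<\epsilon<\Delta/2$. While $\ell\le(\Delta-\epsilon)m$, equations (4) and (5) give $|\mu|=O(m)$ and
$$u=\Delta m-\ell+O(mt)+o(m).$$
If also $t\le c\epsilon$, then $\gamma\ge g_0e^{\epsilon m/2}$. Since $\dot\ell\dot\rho=q|x|^2\gamma$, we have $\dot\ell+\dot\rho\ge2\sqrt{q\gamma}$. On the other hand, $s$ is bounded above, so (10) gives $\ell+\rho=O(m)$. Hence $\ell$ reaches $(\Delta-\epsilon)m$ at a time $t_\epsilon\to0$.

**The gain switches after one third of the correction.** On $[0,t_\epsilon]$,
$$\frac{d}{d\ell}e^{2\rho}=\frac{2q|x|^2e^{2\rho}}{\gamma s^2}=e^{3\ell-\Delta m+o(m)}.$$
Thus $e^{-\rho}\to1$ at each fixed value of $\ell/m$ below $\Delta/3$, and $e^{-\rho}\to0$ at each fixed value above it. Integrating (4) with (10) yields
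$$\mu(t_\epsilon)/m\to\xi^++\epsilon v,\qquad \log s(t_\epsilon)=-\epsilon m/2+o(m).$$
Letting $\epsilon$ decrease slowly with $m$, we find times tending to zero at which $\mu/m\to\xi^+$ and $s\to0$.

**The filter then relaxes freely.** Restart time and the clocks there, so that $u(0)=o(m)$. As long as $\ell/m$ stays below a small constant, (4) and $\xi_0^+<0$ give $\mu_0\le-cm$. Equation (5) then implies
$$u\le o(m)-c(\ell+mt).$$
It follows that $\dot\ell\le e^{o(m)-c\ell}$. Hence $\ell=o(m)$, and the restriction on $\ell$ is never reached. By (4), this proves the claim for $\mu$.

The same inequality shows that $\gamma\to0$ uniformly after some time tending to zero. Until that time $s\to0$, because $\dot s\le C$, and so $\Sigma(t)\to R$. Afterwards, (1) converges to the linear equation with $\gamma=0$. ∎

We also use a simpler fact. Suppose that $\mu(0)/m\to\xi$ and $\xi\cdot x(t)\le-c$ on a bounded interval, with bounded traces and $o(m)$ output spikes. While $u$ stays below a small negative multiple of $m$, the rate $\gamma$ is exponentially small and $\mu(t)/m=e^{-\kappa t}\xi+o(1)$. This in turn keeps $u$ below that level. Thus $\mu/m$ and $\Sigma$ relax freely in the limit, even if input spikes occur. We say that the filter is *quiet*.

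### 4.3 Proof of Theorem 1

Fix $\epsilon=\min\{1,r/10\}$. Let $a$ be the least integer with $a\log a\ge(1+\epsilon)\log(1/\kappa)$. In this section, put
$$b=a+\tfrac12,\qquad \eta=e^{-\sqrt a},\qquad H=\log(2a/\eta),\qquad T=\kappa^{-1}\log(1/\eta).$$
As $\kappa\to0$, we have $\eta=\kappa^{o(1)}$, while $\eta$ is smaller than every power of $1/a$.

#### 4.3.1 An amplifying cycle

We alternate two types of round, each with a direction $\psi$ and a target for $(z_1,z_2)$.

| Type | Direction $\psi$ | Target |
|---|---|---|
| A | $\psi_A=e_1-ae_0$ | $(b,\sqrt b)$ |
| B | $\psi_B=e_1+e_2/\sqrt b-(b+1)e_0$ | $(a,2\sqrt b)$ |

In both cases, $\psi\cdot x=1/2$ at the target.

A round starts with all traces at most $\eta$. Its input is *admissible* if the following conditions hold for some $t_1\in[T/2,T]$.

1. Before $t_1$, all traces are at most $a$ and $\psi\cdot x\le-1/4$.
2. Synapse 1 fires at $t_1$. Immediately afterwards, $z_1$ and $z_2$ are each within $1/50$ of their targets, and the other traces are at most $\eta$.
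3. In type B, synapse 2 fires once in $[t_1+\eta,t_1+2\eta]$. There are no other input spikes in $(t_1,t_1+H+1]$.

The round ends at $t_1+H+1\le2T$, again with all traces at most $\eta$. The time $t_1$ is the first at which $\psi\cdot x>0$, so it is a stopping time.

We call $\mu$ *aligned with $\psi$ at scale $m$* if
$$|(\mu/m-\psi)\cdot(1,z)|<\tfrac15\qquad\text{for all }z\in[0,a+1]^{d-1}.$$

**Lemma 2.** *For each sufficiently small $\kappa$, there is $m_0$ with the following property. Suppose that a round starts with $\mu$ aligned with its direction at scale $m\ge m_0$. Suppose also that its input is admissible and that it has at most $\sqrt m$ output spikes. Then $|\mu|\ge m$ during the first unit of time. At the end, $\mu$ is aligned with the other direction at a scale of at least $Gm$, where $G=\kappa^{-1/2}$.*

*Proof.* Otherwise, take counterexamples with $m\to\infty$. Pass to a subsequence along which $\mu(0)/m\to\xi$ and the initial covariance, the spike times in conditions 2 and 3, and $x(t_1)$ converge. It suffices to verify the conclusions, with a margin, in the limit.

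Before $t_1$, we have $\xi\cdot x\le-1/20$, so the filter is quiet. Since $|\xi_0|\ge a-1/5$, the first claim follows. At $t_1$, we have $\Sigma/\sigma^2=I+O(\eta)$. Mean reversion multiplies $\mu$ by at least $\eta^2$ over the whole round. The kick map is homogeneous, so we factor this out.

Write $\mathsf e$ for any error bounded by $\eta$ times a fixed power of $a$. At $t_1$, we have $\Delta\ge1/4$, $|\xi|=O(a)$ and $|J|=O(1)$. Also $1/\Lambda\le\eta$. Equation (3) gives
$$\xi^+=\frac{\Lambda\Delta z_1}{|x|^4}\left[e_1+\frac{z_2}{z_1}e_2-\Big(z_1+\frac{z_2^2}{z_1}\Big)e_0+\mathsf e\right]. \tag{11}$$
Its bias is negative, so Lemma 1 applies. In type A, the bracket differs from $\psi_B$ by at most $1/25+o(1)$ on the box in the definition of alignment.

In type B, the next input is $x+e_2+\mathsf e$. Since $\xi^+\cdot x=0$, equation (11) shows that the new overestimate is positive and at least $a^{-C}|\xi^+|$. The covariance is $\sigma^2(I-xx^\top/|x|^2+\mathsf e)$, so the new $s$ is at least $\sigma^2/2$. The new $R$ is therefore $\sigma^2(\Pi+\mathsf e)$, where $\Pi$ projects onto the orthogonal complement of $e_2$ and $e_0+z_1e_1$. We have
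$$-\Pi e_0=\frac{z_1}{1+z_1^2}(e_1-z_1e_0).$$
By (3), the second kick produces a positive multiple of $e_1-z_1e_0+\mathsf e$. Its bias is negative, and it is aligned with $\psi_A$ because $|z_1-a|\le1/50$.

In both cases, the scale grows by a factor of at least $\eta^2a^{-C}\Lambda$, which exceeds $2G$ for small $\kappa$. ∎

#### 4.3.2 Poisson input follows the cycle often enough

**Lemma 3.** *For sufficiently small $\kappa$, the input of a round is admissible with conditional probability at least $p=\kappa^{4\epsilon}$.*

*Proof.* Let $Y=\sum_i z_i$, so that $Y(0)\le1$. The exponential formula for Poisson processes gives $\mathbb Ee^{\lambda Y(t)}\le\exp(\lambda+d\nu e^\lambda)$ for $\lambda>0$. Taking $\lambda=\log a$ yields
$$\mathbb P(Y(t)>a-2)\le\kappa^{1+\epsilon-o(1)}.$$
The expected number of spikes in $[0,T]$ that arrive while $Y>a-2$ therefore tends to zero. Thus, with probability at least $1/2$, we have $Y\le a-1$ throughout $[0,T]$. This bound implies the inequalities in condition 1.

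Fix an integer $t'\in[T/2,T-1]$. Require $Y\le a-1$ until $t'-H-4$. From then until the end of the round, allow only the spikes prescribed below.

To bring a trace to a large level $y$ at time $t'$, use $k=\lceil(1+\epsilon)y\rceil$ nominal spike times $t',t'-h,\dots,t'-(k-1)h$. Choose $h$ so that $\sum_{i<k}e^{-ih}=y$. The inequalities $ke^{-kh}\le y\le1+1/h$ give
$$\frac{\log(1+\epsilon)}k\le h\le\frac1{y-1}.$$
Require one spike in the window of length $\epsilon/(100y)$ preceding each nominal time. These windows are disjoint and lie in $[t'-4,t']$. During the train, the trace stays below $y+1/50$. At $t'$, it is within $1/100+\eta$ of $y$.

Use such trains to bring $z_1$ to its target minus one and $z_2$ to its target. Then require a spike of synapse 1 in $[t',t'+\eta]$, followed by condition 3. The resulting input is admissible.

The train at synapse 1 has probability $\exp(-(1+\epsilon+o(1))a\log a)$. All other requirements together cost a factor $e^{-O(\sqrt a\log a)}$. Different values of $t'$ give disjoint events, and there are at least $1/\kappa$ of them. The total probability is at least
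$$\kappa^{(1+\epsilon)^2-1+o(1)}\ge\kappa^{4\epsilon}.\qquad∎$$

Fix $\kappa\le1/2$ small enough for both lemmas. By the choice of $\epsilon$,
$$pG^r>1. \tag{12}$$

#### 4.3.3 The cycle can be entered from every state

Let $\mathcal B_M$ be the compact set of states with $|\mu|,|w|,|z|\le M$ and $0\preceq\Sigma\preceq\sigma^2I$.

**Lemma 4.** *For all $M$ and $m_1$, there are $c_M,T_M>0$ with the following property. From any state in $\mathcal B_M$, with probability at least $c_M$, the process reaches within time $T_M$ a state in which $|w|\le1$, all traces are below $\eta$, and $\mu$ is aligned with $\psi_A$ at a scale above $m_1$.*

*Proof.* We first construct a suitable spike pattern for one initial state.

Begin with a long silence, so that $x\to e_0$. By (9), $K$ stays bounded after time 1. Hence $1-K_0=K\cdot(x-e_0)\to0$. Also $Re_0=R(e_0-x)\to0$, so $v\to e_0$. Since $\dot\rho\ge2\kappa$, equation (6) gives $K\to e_0$. Equation (8) then gives $R\to\sigma^2(I-e_0e_0^\top)$. Thus $\Sigma$ approaches the compact family
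$$\operatorname{diag}(s_0,\sigma^2,\dots,\sigma^2),\qquad 0\le s_0\le\sigma^2 .$$

Now apply $a$ spikes at synapse 1, followed by $m$ output spikes, all at one instant. As $m\to\infty$, we have $\mu/m\to\xi=\Sigma x$, and so $\xi^+=\frac23s(K-v)$.

For a covariance in the family above and $x=e_0+ae_1$, we have $0\le K_0\le1/2$ and $R_{00}=a^2\sigma^2K_0$. Therefore
$$v_0-K_0=\frac{1+a^2K_0/(2\kappa)}{1+a^2}-K_0\ge\frac1{2(1+a^2)}.$$
The vector $\xi^+$ lies in the span of $e_0,e_1$ and is orthogonal to $x$. Hence it is a positive multiple of $\psi_A$, with a coefficient bounded away from zero. By continuity, $\xi^+$ is aligned with $\psi_A$ after a sufficiently long finite silence. For large $m$, Lemma 1 and a further silence of length $H+1$ give the required $\mu$ and $z$.

These requirements are open conditions. They persist when the spikes are spread over small disjoint windows and the initial state varies in a neighbourhood. Finitely many such neighbourhoods cover $\mathcal B_M$. For each pattern, with probability bounded below, $w$ stays in the ball of radius $M+1$ and ends in the unit ball. All spike intensities then lie between positive constants, so the pattern has probability bounded below. ∎

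#### 4.3.4 From rare episodes to the time average

A *trial of length $k$* consists of the entry step of Lemma 4, followed by alternating rounds numbered $0,\dots,k$. It succeeds if the entry succeeds, every round is admissible, and round $j$ has at most $(G^jm_1)^{1/2}$ output spikes.

Condition on entry and on admissible input. The traces are bounded, and $w$ is an independent Ornstein–Uhlenbeck process started in the unit ball. The expected number of output spikes in each round is therefore at most a constant $C$. Choose $m_1\ge\max\{m_0,1\}$ so that $C\sum_j(G^jm_1)^{-1/2}\le1/2$.

By Markov's inequality, a trial started in $\mathcal B_M$ succeeds with probability at least $c_Mp^{k+1}/2$. It lasts at most $T_M+2T(k+1)$. By Lemma 2, a successful trial contributes at least $G^{rk}$ to $\int|\mu|^r$. Taking $k$ proportional to $t$ and using (12) proves the claim about $\mathbb E\,\mathcal E_r(t)$, because $w$ has bounded moments.

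For the almost sure claim, use (12) to choose $\theta$ with
$$\theta\log(1/p)<1<\theta r\log G .$$
Fix integers $M$ and $n$. Run successive trials of length $k=\lfloor\theta\log n\rfloor$. Allot each its maximal duration, and start the next at the following visit to $\mathcal B_M$. By the strong Markov property, the probability that the first $\lfloor n/\log^2n\rfloor$ trials all start and all fail is at most
$$\big(1-c_Mp^{k+1}/2\big)^{\lfloor n/\log^2n\rfloor}.$$
This is summable in $n$. Almost surely, for every $M$, the event occurs for only finitely many $n$.

Suppose that $\mathcal E_r(t)$ stays bounded along some sequence $t\to\infty$. The time averages of $|w|^r$ and $|z|$ converge almost surely. Hence $\int_0^t|\mu|^r=O(t)$ along the sequence. Moreover, for some $M$, the state spends at least $3t/4$ of $[0,t]$ in $\mathcal B_M$, and so at least $t/4$ of $[0,t/2]$.

Take $n=\lfloor t\rfloor$. Each trial lasts $O(\log n)$, so more than $n/\log^2n$ trials are completed by time $t$. For large $t$, one of them succeeds and contributes at least $G^{rk}$. Since $G^{rk}/t\to\infty$, this is a contradiction. ∎

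### 4.4 Proof of Theorem 2

#### 4.4.1 The Synaptic Filter

Silent synapses decouple, so let $d=3$. Here $T=\kappa^{-1}\log10$ and $\Lambda\ge333$. Put $\psi_i=e_i-e_0/2$. We show that the conditions
$$|\mu/m-\psi_i|\le\tfrac15,\qquad \Sigma\succeq0.98\,\sigma^2I \tag{13}$$
pass from time $kT-1$ to time $(k+1)T-1$, with $i$ replaced by $j$ and $m$ multiplied by at least $20$. We assume that $m$ is large and that at most $\sqrt m$ output spikes occur in between.

As in Lemma 2, it suffices to check the limit $\mu/m\to\xi$ with a margin. The limiting map is continuous in $\delta$, uniformly on compact sets, so we evaluate it at $\delta=0$. Traces left from earlier periods are below $10^{-900}$ and are absorbed in the rounding below. Order the coordinates as $(0,i,j)$.

Until $kT$, we have $\xi\cdot x\le-1/2+\sqrt2/5<0$, so the filter is quiet.

**First kick.** Here $x=(1,1,\frac12)$. The overestimate satisfies $\Delta_1\ge0.199$ and $|\xi|\le7\Delta_1$. Since $s|K|^2\le\sigma^2$, we have $|J|\le1$.

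The identity $y^\top Ry=\min_\lambda(y+\lambda x)^\top\Sigma(y+\lambda x)$ shows that $R$ is monotone in $\Sigma$. Thus $0.98\,\Pi\preceq R/\sigma^2\preceq\Pi$, where $\Pi$ projects onto $x^\perp$. Equation (3) gives
$$\xi'=\lambda_1\left[\tfrac19(-5,4,2)+f_1\right],\qquad \lambda_1=\tfrac49\Lambda\Delta_1,\qquad |f_1|\le0.02+\frac{18}\Lambda<0.08 .$$
The bias of $\xi'$ is negative.

**Second kick.** The input is $x+e_i=(1,2,\frac12)$. Since $\xi'\cdot x=0$,
$$\Delta_2=\xi'_i\ge0.36\,\lambda_1>10,\qquad |\xi'|\le2.4\,\Delta_2 .$$
Now $s\ge0.54\,\sigma^2$, so again $|J|\le1$. The new $R/\sigma^2$ equals $\vartheta$ times the projector onto $\psi_j$, for some $\vartheta\in[0.98,1]$. This projector maps $e_0$ to $-\frac25\psi_j$. Therefore
$$\xi''=\lambda_2(\psi_j+f_2),\qquad \lambda_2=\tfrac8{105}\vartheta\Lambda\Delta_2\ge24\,\Delta_2,\qquad |f_2|\le\frac{3.4}{24}<0.15 .$$
The bias is again negative. Relaxation until $(k+1)T-1$ divides the scale by less than $10$ and restores $\Sigma\succ0.98\,\sigma^2I$. Since $\lambda_2>240$, conditions (13) are reproduced.

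**Entry.** Place a large burst of output spikes immediately after time $0$. Lemma 1 applies, with $\xi^+$ a positive multiple of $e_1-e_0$. The filter is then quiet until $T$, so $\Sigma(T)\succ0.98\,\sigma^2I$.

Fix this burst, and place a much larger one immediately after the input spike at $T$. Now $\xi=\Sigma x$ satisfies $|\xi|\le\Delta_1$, so the calculation above applies. Thus (13) holds strictly at time $2T-1$, at a scale $m$ as large as we wish. By continuity in the spike times, this event has positive probability, jointly with $|w(2T-1)|\le1$.

The expected number of output spikes in each later period is bounded. For large $m$, Markov's inequality shows that, with conditional probability at least $1/2$, the successive periods have at most $(20^lm)^{1/2}$ output spikes for $l=0,1,\dots$. Induction proves part 1. ∎

#### 4.4.2 The Diagonal Synaptic Filter

Under the protocol, each $x_i$ is either zero or lies in a fixed interval $[c,C]$. For diagonal $\Sigma$, it follows that $0\le K_i\le1/c$. Equations (4) and (5) still hold, and give
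$$-\frac1c\int_0^te^{-\kappa(t-t')}d\ell(t')\le\mu_i(t)\le U(t):=C\int_0^te^{-\kappa(t-t')}dN(t').$$
The variables $U_n=\sup_{[n,n+1]}U$ are bounded in $L^2$, since $w$ is Gaussian and $x$ is bounded.

Consider the increase of $\ell$ over $[n,n+1]$. The part accumulated while $u\le0$ is at most a constant. The part accumulated while $u>0$ lowers $\max\{u,0\}$ by the same amount. That quantity starts below $CU_n$. It increases only through the term $\mu_0\le U_n$, through at most three input spikes of size $\mu_i\le U_n$, and through output spikes, whose total effect is at most $CU_n$.

Hence $\ell$ increases by at most $C(1+U_n)$. Both bounds on $\mu_i(t)$ are therefore bounded in $L^2$, uniformly in $t$. ∎

## 5 Supplementary Information

This section proves Theorem 3. We take $\kappa=0$ until Section 5.5.

### 5.1 Reduction to two dimensions

Start an interval without input spikes at time $0$. Put $\zeta=x(0)-e_0$ and $\phi=1-e^{-t}$, so that $x(t)=x(0)-\phi\zeta$. If $\zeta=0$, then $K_0=1$. Otherwise define
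$$\begin{pmatrix}\alpha&h\\h&k\end{pmatrix}=\begin{pmatrix}x^\top\Sigma x&x^\top\Sigma\zeta\\x^\top\Sigma\zeta&\zeta^\top\Sigma\zeta\end{pmatrix}^{-1},\qquad D=\alpha k-h^2,\qquad L=\mu\cdot\zeta .$$
Let primes denote $d/d\phi$, and put $\tilde\gamma=\gamma/(1-\phi)$. Equation (1) gives
$$\alpha'=\tilde\gamma,\qquad h'=\alpha,\qquad k'=2h,\qquad D'=\tilde\gamma k .$$
Since $h$ increases and $k\ge1/(\sigma^2|\zeta|^2)$,
$$K_0=1+(1-\phi)h/k\ge-\sigma^2|\zeta|^2|h(0)|. \tag{14}$$
In the absence of output spikes, we also have
$$L'=\tfrac12(\log k)'(\log D)',\qquad u=u(0)-\log\frac D{D(0)}-\int_0^\phi L . \tag{15}$$

### 5.2 A static kick exponentiates the overestimate

**Lemma 5.** *Let $\Delta$ be sufficiently large. Suppose that at time $0$,*
$$u=\Delta,\qquad |z|\ge\tfrac12,\qquad |x|\le\Delta^{1/4},\qquad |\mu|,\|\Sigma^{-1}\|\le e^{\sqrt\Delta}.$$
*If no spikes occur in $(0,t_*]$, where $t_*=e^{-\Delta/40}$, then at $t_*$,*
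$$M:=-\mu_0\ge e^{\Delta/10},\qquad -2t_*M\le u\le-\sqrt M,\qquad |\mu|,\|\Sigma^{-1}\|\le e^{2\Delta}.$$

*Proof.* Initially, $k$ and $D$ are $e^{o(\Delta)}$, and $|h|,|L|\le e^{o(\Delta)}$. Throughout, $s=o(\Delta)$ and $k\ge k(0)/2$. Since $k$ is convex in $\phi$, its earlier values are at most twice its current value.

While $u\le\Delta+1$, we have $\gamma\le e^{\Delta+o(\Delta)}$. Together with $\frac d{dt}\Sigma^{-1}=\gamma xx^\top$, this gives the last bounds of the lemma and $\log(D/D(0))=O(\Delta)$. Since $h/k\ge-e^{o(\Delta)}$, the total downward variation of $L$ is at most $e^{o(\Delta)}$. Equation (15) then gives $u\le\Delta+o(1)$. Hence these bounds hold until $t_*$.

We claim that $L$ exceeds $e^{\Delta/9}$ by $\phi_1=e^{-\Delta/8}$. Suppose not. On $[0,\phi_1]$, the integral in (15) is $o(1)$, so
$$(D^2)'=k\,e^{\Delta+o(\Delta)},\qquad D^2\le\phi_1k\,e^{\Delta+o(\Delta)},\qquad (\log D)'\ge e^{\Delta/8-o(\Delta)} .$$
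The upward variation of $L$ is at most $2e^{\Delta/9}$. By (15), it follows that $k\le2k(0)$ on this interval. But then
$$k''=2\alpha\ge2D/k\ge\phi^{1/2}e^{\Delta/2-o(\Delta)},$$
which gives $k(\phi_1)\ge e^{3\Delta/16-o(\Delta)}$. This contradiction proves the claim.

Thus $L\ge e^{\Delta/9}/2$ after $\phi_1$. For $\phi\ge e^{-\Delta/10}$, equation (15) gives $u\le-e^{\Delta/100}$, and $L$ changes by only $o(1)$. Let $L_*$ be its final value. Earlier values are at most $2L_*$, so $u(t_*)=-(1+o(1))t_*L_*$. Finally, $\mu_0=u-(1-\phi)L$ gives $M=(1+o(1))L_*$. The remaining bounds follow. ∎

### 5.3 The lower tail bound

Restrict to $w\in[-1,0]^d$, so that the output rate is at most $g_0$. Let only synapse 1 fire. Follow its first spike by a large, fast burst of output spikes. With positive probability, the initial conditions of Lemma 5 then hold before time $t/2$, with $z_1\le1$ and an overestimate $\Delta_1$ above any fixed constant.

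Require no further output spikes. For $j=1,\dots,n-1$, require the next input spike to follow the start of kick $j$ with a delay in
$$[\delta_j,2\delta_j],\qquad \delta_j=\frac{\min\{t,1\}}{20j^2}.$$
These delays sum to less than $t/2$.

Suppose that Lemma 5 applies to kick $j$, with $t_*\le\delta_j$. Since $z_1\le j$ and $\mu_1z_1=M+u$, it leaves $\mu_1\ge M/(2j)$. Until the next spike, $u$ relaxes towards $-M$, and the changes in $\mu$ and $\Sigma^{-1}$ are exponentially small. The trace decays by at most $0.1$ and then jumps by one. Hence
$$\Delta_{j+1}\ge-2\delta_jM+\frac{0.9M}{2j}-1\ge\frac{e^{\Delta_j/10}}{3j}.$$
If $\Delta_1$ is large enough, this recursion preserves all the hypotheses and gives $\Delta_j\ge20\operatorname{tow}(j)$.

With no spikes after kick $n$, the error at time $t$ exceeds $\operatorname{tow}(n)$. For large $n$, the pattern has probability at least $c\prod_{j<n}\nu\delta_j\ge n^{-3n}$.

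### 5.4 The upper tail bound

For large $n$, outside an event of probability $n^{-n/2}$, we have $|w|\le n$, at most $n$ input spikes, and at most $e^{n^3}$ output spikes in $[0,t]$. This follows from Gaussian and Poisson tail bounds and Markov's inequality.

The input spikes divide $[0,t]$ into at most $n+1$ intervals. Let $W\ge e^{n^3}$ bound $|\mu|$ and $\|\Sigma^{-1}\|$ at the start of one of them. There, either $\zeta=0$ or $|\zeta|\ge1$. In the latter case, the Gram matrix of $x,\zeta$ has determinant at least one, so $|h(0)|\le2|x|^2W$. Thus (14) gives $K_0\ge-W^2$.

Measuring time $t'$ from the start of the interval, equations (4) and (5) give
$$\mu_0\le W^2(1+\ell),\qquad e^{t'}u(t')\le W^3\Big(1+\int_0^{t'}\ell\Big)-\ell(t').$$
Whenever $u\le0$, we have $\dot\ell\le W$. Therefore
$$\ell(t')\le W^3\Big(1+\int_0^{t'}\ell\Big)+tW .$$
Gronwall's inequality gives $\ell\le e^{W^4}$, and hence $u\le e^{W^5}$. At the end of the interval, $|\mu|$ and $\|\Sigma^{-1}\|$ are at most $\exp\exp\exp W$.

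Iterating gives $|\mu(t)-w|<\operatorname{tow}(4n)$. Replacing $n$ by $\lfloor n/4\rfloor$ proves the upper bound.

### 5.5 The limit of slow drift

Couple all values of $\kappa$ through the same input, initial weights and Wiener process. Generate the output spikes by thinning one Poisson random measure. As $\kappa\to0$, the weights converge uniformly on $[0,t]$. Almost surely, the output spike train on $[0,t]$ eventually equals the static one. Continuous dependence in (1) then gives convergence of $\mu(t)$.

By Section 5.3, the limiting error has an infinite moment of every order $r>0$. Fatou's lemma completes the proof of Theorem 3. ∎
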